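# Who Improved Is Not Who Helped: Minimax Regret of Policy-Improvement Curation under Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-Curator selects training problems by observing how much each selected problem improved. With shared parameters, this differs from how much that problem helped the policy. We ask how well any curator can maximize true improvement from this feedback. In a first-order model with two-stage sampling, $K$ problems, $T$ rounds, drift $V/T$ per round and noise level $\sigma$, we prove that the minimax dynamic regret for a large problem bank is

$$\tilde\Theta\Big((KV)^{5/12}\,T^{7/12}+\sigma^{1/2}(KV)^{1/4}\,T^{3/4}\Big).$$

The optimal curator learns the geometry of the gradients from nearly tied candidates, which costs almost no regret. The exponent **7/12** depends on interference being a Gram matrix. For general symmetric interference, even exact feedback cannot beat the exponent **3/4**.

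## 1 Introduction

Gu et al. (2026) treat curriculum learning as a non-stationary bandit. A curator chooses a batch from a random candidate set, the actor trains on it, and each selected problem is credited with its own improvement. They state a regret bound of order $T^{2/3}V_T^{1/3}$. They also note that this credit is exact for tabular actors, and they leave interference between problems unanalyzed.

Interference changes the bandit problem. The value of a problem is its effect on the **whole bank**, whereas the feedback shows only effects **inside the batch**. To learn whether one problem helps another, the curator must train on both, even when the second is a poor choice. What does it cost to learn who helped from who improved?

Our contributions are:

- **A conflict between the two objectives.** On one stationary instance, every curator has linear regret either for own improvement or for true improvement.
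- **The minimax rate.** We give upper and lower bounds that match in $K,T,V,\sigma$ up to logarithms.
- **Learning from near-ties.** Cheap observations among tied problems predict the expensive observations involving the rest of the bank, even when the ties keep changing.

## 2 Problem formulation

### 2.1 Training dynamics

Let the evaluation distribution be uniform on $[K]$. Let $g_x^t$, of norm at most one, be the gradient of the expected reward on problem $x$. Define

$$G^t(x,y)=\langle g_x^t,g_y^t\rangle,\qquad c^t(x)=\operatorname{avg}_y G^t(x,y),$$

where $\operatorname{avg}$ denotes a uniform average. Suppose the actor steps along the mean gradient of a batch $x_1,\dots,x_s$. To first order, per unit step size, problem $x$ improves by

$$u^t(x)=\operatorname{avg}_i G^t(x,x_i).$$

Up to normalization, this is the utility of Gu et al. The overall objective improves by $\operatorname{avg}_i c^t(x_i)$.

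### 2.2 Problem selection under interference

An oblivious adversary fixes positive semidefinite (PSD) matrices $G^1,\dots,G^T$ with diagonal at most one and

$$\max_{x,y}|G^{t+1}(x,y)-G^t(x,y)|\le V/T.$$

In round $t$, the curator receives a uniformly random $k$-subset $S_t$. It chooses $x_1,\dots,x_s\in S_t$, with repetition allowed as in the idealized algorithm of Gu et al. It observes each $u^t(x_i)$ with independent $N(0,\sigma^2)$ noise. It knows $K,T,V,\sigma$. Its regret is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_{x\in S_t}c^t(x)-\operatorname{avg}_i c^t(x_i)\Big).$$

Write $\mathrm{Reg}^*$ for the minimax value. Define $\mathrm{Reg}^{\rm own}$ by replacing $c^t$ with $u^t$. Apart from an exploration floor, this is the benchmark of Gu et al.

### 2.3 The challenge of credit assignment

**Proposition 1.** Let $k\ge2$, and let $K\ge6k$ be divisible by three. There is a constant sequence $G^t$ on which every curator has $\mathrm{Reg}+\mathrm{Reg}^{\rm own}\ge 6^{-k}T/60$.

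*Proof.* Use three equally common types, with gradients $g_1=(\frac12,0)$, $g_2=(\frac35,-\frac45)$ and $g_3=(0,1)$. Then $c(1)-c(2)=1/60$. With probability at least $6^{-k}$, the candidate types are exactly 1 and 2. If a fraction $p$ of the batch has type 2, then $u(2)-u(1)=(1-p)/20+7p/10\ge1/20$. The two regrets therefore sum to at least $p/60+(1-p)/20\ge1/60$. ∎

## 3 Method

Set

$$\tau=\frac{T}{KV},\qquad \nu=\max\{\sigma,\tau^{-1/3}\},\qquad \varepsilon=(\nu^2/\tau)^{1/4}.$$

The target regret per round is $\varepsilon$. Let $A=C\log^C T$ for a sufficiently large constant $C$.

### 3.1 Overview of the training loop

Let $m=\lceil\log_2(\nu/\varepsilon)\rceil$. For levels $j=0,\dots,m$, define

$$n_j=4^j\lceil\varepsilon K\tau\rceil,\quad B_j=2^{m-j},\quad q_j=8^{-j},\quad r_j=8^jA\varepsilon,\quad \nu_j=2^j\nu .$$

The curator keeps scores $\hat c_j$ that aim to estimate $c^t$ within $r_j$. They start at zero.

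Rounds rotate among $3m+2$ *streams*. There is a diagonal stream, a top stream, and, for each $j\ge1$, a tie, a fit and a mean stream. One rotation is a *cycle*. A level-$j$ *block* has $n_j$ cycles, and an *epoch* has $B_j$ blocks. The score $\hat c_j$ is constant on each level-$j$ block. When a stream collects no data, it plays $s$ copies of the candidate maximizing $\hat c_0$ and discards the feedback.

We treat the candidates as an i.i.d. uniform list of length $k$. Appendix A.1 justifies this.

### 3.2 Querying interference

With probability $\varepsilon$, the diagonal stream plays $s$ copies of the first candidate $x$. Let $\hat d(x)$ be the average of these observations over the previous level-0 block, clipped to $[0,1]$. The other streams start, and count their blocks, after the first such block.

To *query* $(x,y)$, play one copy of $x$ and $s-1$ copies of $y$. If $o$ is the observation for $x$, return

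$$Z=\frac{s\,o-\hat d(x)}{s-1}=G^t(x,y)+\beta_t(x)+\text{noise},\qquad \beta_t(x)=\frac{G^t(x,x)-\hat d(x)}{s-1}.$$

At the outset, draw a uniformly random *pool* $\mathcal P$ of $\lceil\varepsilon K\rceil$ problems. The top, fit and mean streams query their first two candidates $(x,y)$ whenever $y\in\mathcal P$.

### 3.3 Near-ties as the learning signal

At level $j$, put $x$ in *cell* $\lfloor\hat c_j(x)/r_j\rfloor$. Suppose the first two candidates share cell $i$ and all others lie in cells at most $i+10$. The tie stream then queries the first two with probability $q_j$.

Let $\psi_i$ be the fraction of the bank in cells $i-10,\dots,i+10$. Let $\kappa_i$ be the fraction in cells at most $i+10$, raised to the power $k-2$. For $x$ in cell $i$ during block $b$, put

$$f_b(x)=\psi_i\kappa_i,\qquad \Lambda_b(x,y)=\kappa_i\,\mathbb I\{y\text{ is in cell }i\}.$$

The ordered pair $(x,y)$ is queried with probability $q_j\Lambda_b(x,y)/K^2$. Write $f_t,\Lambda_t$ for the values in cycle $t$.

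In each epoch, maintain a PSD predictor $W_t$ with diagonal at most one. For a tie query $(x,y)$, define

$$R_t=Z-W_t(x,y),\quad X_t=\tfrac{R_t}2(e_xe_y^\top+e_ye_x^\top),\quad Q_t=\tfrac{R_t^2}2(e_xe_x^\top+e_ye_y^\top).$$

All three are zero when there is no query. Starting from the identity, update $W_t$ by projected matrix multiplicative weights (Hazan, Kale and Shalev-Shwartz, 2012), with loss $-X_t$ and step size $1/A$.

### 3.4 Predicting interference with the pool

Fix a level and an epoch, and drop the index from $n,q,B$. When a dyadic interval $I$ of $h$ blocks ends, compute

$$\omega_I(x)=\nu_j^2+\frac{K}{qBn}\sum_{t\in I}Q_t(x,x),\qquad D_I=\frac{AKB}{h}\operatorname{diag}(\omega_I),$$

$$\hat H_I=\frac{K^2}{qhn}\sum_{t\in I}X_t+\operatorname{avg}_{t\in I}\Lambda_t\circ(W_t+\mathbf 1\mathbf 1^\top).$$

Here $\circ$ is the entrywise product. Choose a PSD matrix $M_I\succeq\hat H_I-D_I$ with diagonal at most 4, or take zero if none exists.

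Let $F_I=\sum_{b\in I}f_b$ and $\bar f=F_I/h$. For each $y\in\mathcal P$, choose $\hat\theta_y$ to minimize

$$\sum_{\text{fit queries }(x,y)\text{ in }I}\frac{\big(\bar f(x)Z-(M_I^{1/2}\theta)(x)\big)^2}{\omega_I(x)}\quad\text{over }\|\theta\|^2\le21. \tag{1}$$

Let $\hat G_I(x,y)$ be $(M_I^{1/2}\hat\theta_y)(x)/\bar f(x)$, clipped to $[-1,1]$.

At the end of block $b$, each $x$ selects a completed dyadic interval of the epoch that maximizes $\lfloor\log_2F_I(x)\rfloor$. It switches only on a strict increase. Set $\hat G_b(x,\cdot)=\hat G_I(x,\cdot)$ for this interval.

### 3.5 Score updates

Let $P_j=n_j|\mathcal P|/K^2$. At the end of a level-$j$ block $b$, compute

$$\tilde c_b(x)=\operatorname{avg}_{y\in\mathcal P}\hat G_b(x,y)+\frac1{P_j}\sum_{\text{mean queries }(x,y)\text{ in }b}\big(Z-\hat G_b(x,y)\big). \tag{2}$$

Clip this to within $r_j$ of the value that $\hat c_j(x)$ had in $b$. Use the result as $\hat c_{j-1}(x)$ throughout the next level-$j$ block.

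The top score $\hat c_m$ is given by (2) for the previous level-$m$ block, using the top stream, $\hat G_b=0$ and no clipping.

## 4 Results

### 4.1 Main result

**Theorem 1.** Fix $2\le s\le k$. Let $\sigma\in[0,1]$, let $K$ be sufficiently large, and suppose $1\le\tau\le\min\{\sqrt K,V^2\}$. Then

$$\frac{c\,\varepsilon T}{\log K}\le\mathrm{Reg}^*\le C\varepsilon T\log^CT,\qquad \varepsilon T=\max\big\{(KV)^{5/12}T^{7/12},\ \sigma^{1/2}(KV)^{1/4}T^{3/4}\big\}.$$

The constants and the threshold for $K$ depend only on $k$. The curator of Section 3 attains the upper bound.

The condition $\tau\le\sqrt K$ says that the bank is large. The condition $\tau\le V^2$ says that the horizon is long enough to absorb start-up costs. Appendix A proves the upper bound and Appendix B the lower bound.

### 4.2 Removing the gradient structure

**Theorem 2.** Suppose also that $K\ge\tau^3$, and allow $G^t$ to be any symmetric matrices with entries in $[-1,1]$ obeying the drift bound. Even for $\sigma=0$, the minimax regret is at least $c(KV)^{1/4}T^{3/4}/\log K$.

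### 4.3 Interpretation

**The classical rate.** By Theorem 1, the rate $(KV)^{1/3}T^{2/3}$ is attainable exactly when $\sigma\le\tau^{-1/6}$, up to logarithms. Reducing the noise keeps helping until $\sigma=\tau^{-1/3}$.

**Intuition for the exponent.** A window of $Kw$ rounds supplies about $w$ cheap observations per tied problem and has drift $w/\tau$. The unexplained interference then has variance about $1/w+(w/\tau)^2$, whose minimum is of order $\tau^{-2/3}$. This acts as a noise floor.

Tracking $c^t$ within $\varepsilon$ permits a window of $\varepsilon K\tau$ rounds, of which a fraction $\varepsilon$ may be expensive. That gives $\varepsilon^2\tau$ samples per problem, so $\varepsilon^2=\nu^2/(\varepsilon^2\tau)$.

## 5 Related work

**Curricula and transfer.** Graves et al. (2017) distinguish progress on the trained task from progress on other tasks. Gradient inner products are a standard measure of influence (Pruthi et al., 2020). Yang et al. (2026) use them for curricula, with direct access to projected gradients. Our curator sees only in-batch improvements.

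**Non-stationary bandits.** Besbes, Gur and Zeevi (2014) established the rate $(KV)^{1/3}T^{2/3}$, and we adapt their blockwise lower-bound construction. The closest feedback model is the dueling bandit with Borda scores, which are also row means (Saha and Gupta, 2022; Suk and Agarwal, 2024). Our noise term reflects the same cost of exploration. To our knowledge, the noise floor and the exponent $7/12$ are new.

**Estimation.** Fitted control variates are familiar from kernel integration (Oates, Girolami and Chopin, 2017). Positive semidefiniteness is known to reduce query complexity when entries can be chosen freely (Musco and Musco, 2017; Bhattacharjee et al., 2024). Here the available entries are random and have unknown, changing costs. Using separate samples for each accuracy level follows Auer (2002).

## 6 Limitations

The model is first order, with independent Gaussian noise and oblivious drift. It does not capture how present choices alter future gradients. Drift is bounded in each round, which is stronger than a total variation budget. We do not determine the dependence on $k$ and $s$. The curator solves large convex programs, and we have run no experiments.

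## 7 Conclusion

Own improvement can be the wrong quantity to maximize, but it contains enough information to maximize true improvement. The regret is that of a costly-exploration problem with noise level $\max\{\sigma,(KV/T)^{1/3}\}$. A curator reaches this floor by learning from nearly tied problems.

## A Regret analysis

### A.1 Setup

Write $\lesssim$ for inequality up to a factor $C_k\log^CT$. "With high probability" (w.h.p.) means with failure probability at most any prescribed inverse power of $T$. After the truncation below, all quantities are polynomially bounded, so such failures contribute negligibly to expectations.

The parameters satisfy

$$\varepsilon\le\nu\le1,\quad \varepsilon^2\tau=\nu\sqrt\tau\ge\tau^{1/6},\quad \nu^3\tau\ge1,\quad \varepsilon^3K\ge1,\quad \frac{K}{q_jB_jn_j}\le\frac{4^j}{\nu\tau}\le\nu_j^2. \tag{3}$$

If $\tau\le\log^{12}T$, the upper bound is trivial. We may therefore assume $\varepsilon^2\tau\ge\log^2T$. Truncate the observation noise symmetrically at $\sigma\log T$, which changes nothing w.h.p.

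To simulate an i.i.d. candidate list, draw its pattern of repetitions and fill the pattern with distinct random elements of $S_t$. The list covers $S_t$ except with probability $k^2/K$. This costs at most $2k^2T/K\lesssim\varepsilon T$.

By Hoeffding's inequality, w.h.p. $|\operatorname{avg}_{y\in\mathcal P}G^t(x,y)-c^t(x)|\lesssim\varepsilon$ for all $t,x$. Each diagonal estimate w.h.p. uses at least $\varepsilon^2\tau/2$ samples, so

$$|\beta_t(x)|\lesssim\varepsilon+\sigma/(\varepsilon\sqrt\tau)\le2\varepsilon.$$

Also $|\beta_t(x)|\le1$. Condition on a pool and diagonal data with these properties.

Entries drift by $\lesssim4^j\varepsilon$ in a level-$j$ block and by $\lesssim\nu_j$ in an epoch. If necessary, complete the last epoch by holding $G^t$ fixed. We use two known facts, where $\mathbb E_t$ conditions on the past.

**Fact 1** (Tropp, 2011, Lemmas 2.1 and 3.2, with Markov's inequality). For adapted symmetric $K\times K$ matrices with $\|Y_t\|\le L$, w.h.p.

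$$\pm\sum(Y_t-\mathbb E_tY_t)\preceq\frac1{2L}\sum\mathbb E_tY_t^2+O(L\log T)\,\mathrm{Id}.$$

For PSD $Y_t$, this gives $\sum\mathbb E_tY_t\preceq2\sum Y_t+O(L\log T)\,\mathrm{Id}$.

**Fact 2** (Hazan et al., 2012, Section 3.1). Run projected matrix multiplicative weights over PSD matrices with diagonal at most one. If $\eta\|L_t\|\le1$, then for every such matrix $G$,

$$\sum\langle L_t,W_t-G\rangle\le\eta\sum\langle W_t,L_t^2\rangle+\frac{K\log K}{\eta}.$$

In Lemmas 1–5, fix a level $j\ge1$ and an epoch, and condition on the data of the top stream and of all higher levels. This fixes the cells. The three level-$j$ streams remain independent, because no level's data depend on lower levels.

Let $G^\circ$ be the matrix at the start of the epoch. Every query in the epoch has $|Z|\lesssim1$ and $|Z-G^\circ(x,y)|\lesssim\nu_j$. Let $\omega$ be $\omega_I$ for the whole epoch, so that $\omega_I\le\omega$ for all $I$.

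### A.2 Moment lemmas

The first two lemmas show that $M_I$ dominates the geometry of the tied problems, up to a diagonal error that is small on average.

**Lemma 1.** $\mathbb E\operatorname{avg}_x\omega(x)\lesssim\nu_j^2$.

*Proof.* Put $R_t^\circ=Z-G^\circ(x,y)$ on tie queries. Then

$$\langle-X_t,W_t-G^\circ\rangle=R_t(R_t-R_t^\circ)\ge\tfrac12R_t^2-\tfrac12(R_t^\circ)^2.$$

Since $X_t^2\preceq Q_t$, we have $\langle W_t,X_t^2\rangle\le R_t^2$. Fact 2 gives $\sum R_t^2\lesssim K+\sum(R_t^\circ)^2$. The expected number of tie queries is at most $qBn$. Now use $\operatorname{tr}Q_t=R_t^2$ and (3). ∎

**Lemma 2.** W.h.p., $\operatorname{avg}_{t\in I}\Lambda_t\circ G^t\preceq M_I+2D_I$.

*Proof.* Define

$$H_I=\operatorname{avg}_{t\in I}\Lambda_t\circ\big(G^t+(\mathbf 1+\beta_t/2)(\mathbf 1+\beta_t/2)^\top\big).$$

Each $\Lambda_t$ is PSD with diagonal at most one. By the Schur product theorem, $H_I\succeq\operatorname{avg}\Lambda_t\circ G^t\succeq0$. Its diagonal is at most 4. Moreover,

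$$\mathbb E_tX_t=\frac q{K^2}\Lambda_t\circ\Big(G^t-W_t+\frac{\beta_t\mathbf 1^\top+\mathbf 1\beta_t^\top}2\Big),$$

and hence

$$\hat H_I-H_I=\frac{K^2}{qhn}\sum_{t\in I}(X_t-\mathbb E_tX_t)-\tfrac14\operatorname{avg}_{t\in I}\Lambda_t\circ\beta_t\beta_t^\top.$$

The last term has norm $\lesssim K\varepsilon^2$. Apply Fact 1 first to $X_t$ and then to $Q_t$. This bounds $\pm\sum(X_t-\mathbb E_tX_t)$ by a polylogarithmic multiple of $\sum Q_t+\mathrm{Id}$.

By (3), for large $A$ we obtain $\pm(\hat H_I-H_I)\preceq D_I$. Thus $H_I$ is a feasible choice of $M_I$, and every feasible choice satisfies $H_I\preceq M_I+2D_I$. ∎

### A.3 One-interval bound

Define $v_I(x)=\operatorname{avg}_{y\in\mathcal P}(\hat G_I(x,y)-G^\circ(x,y))^2$, and define $v_b$ likewise. The next lemma passes from entries within cells to entries involving the pool.

**Lemma 3.** If $I$ has $h$ blocks, then $\mathbb E\operatorname{avg}_x\,F_I(x)^2v_I(x)/\omega(x)\lesssim hB$.

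*Proof.* For a vector $a$, let $a_{[i]}$ be its sum over cell $i$. Since $\sum_i\psi_i\le21$,

$$(a^\top f_t)^2\le\Big(\sum_i\psi_i^2\kappa_i\Big)\sum_i\kappa_ia_{[i]}^2\le21\,a^\top\Lambda_ta.$$

So $f_tf_t^\top\preceq21\Lambda_t$. Fix $y\in\mathcal P$. Because $G^t$ is PSD with diagonal at most one, $(G^te_y)(G^te_y)^\top\preceq G^t$.

Set $p=\operatorname{avg}_{t\in I}f_t\circ(G^te_y)$. The Schur product theorem, Jensen's inequality and Lemma 2 give $pp^\top\preceq21(M_I+2D_I)$. Consequently

$$p=M_I^{1/2}\theta+\xi,\qquad \|\theta\|^2+\xi^\top(2D_I)^{-1}\xi\le21.$$

In particular, $\operatorname{avg}\xi^2/\omega_I\lesssim B/h$. Also $|p(x)-\bar f(x)G^\circ(x,y)|\lesssim\nu_j$.

Condition on the tie stream. Each pair $(x,y)$ receives a fit query with probability $K^{-2}$ per cycle. Since $\omega_I\ge\nu_j^2$, the objective (1) at $\theta$ has expectation $\lesssim(hn/K)(B/h)$.

Let $\phi(x)=M_I^{1/2}e_x/\sqrt{\omega_I(x)}$, so that $\|\phi(x)\|^2\le4/\nu_j^2$. By optimality and the triangle inequality, the sum of $\langle\phi(x),\hat\theta_y-\theta\rangle^2$ over these queries is at most four times the objective at $\theta$. Apply the PSD case of Fact 1 to $\phi\phi^\top$, and use $\|\hat\theta_y-\theta\|^2\le84$. With (3), this yields

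$$\mathbb E\operatorname{avg}_x\langle\phi(x),\hat\theta_y-\theta\rangle^2\lesssim\frac Bh+\frac K{hn\nu_j^2}\lesssim\frac Bh .$$

Clipping cannot increase the error. Adding the estimation error, the remainder $\xi$ and the drift, and averaging over $y$, gives $\mathbb E\operatorname{avg}\bar f^2v_I/\omega_I\lesssim B/h$. Multiply by $h^2$. ∎

### A.4 From intervals to scores

Each problem uses only a few intervals, so the errors can be summed even when the cells change.

**Lemma 4.** Over one epoch, $\sum_b\mathbb E\operatorname{avg}_xf_b(x)\sqrt{v_b(x)}\lesssim B\nu_j$.

*Proof.* Since $K^{1-k}\le F_I(x)\le B$, each $x$ selects $\lesssim1$ distinct intervals. Suppose it selects $I$ at block $b$. The blocks up to $b$ split into at most $1+\log_2B$ completed dyadic intervals, each of weight at most $2F_I(x)$. Thus the blocks in which $x$ uses $I$ have total weight $\lesssim F_I(x)$. It follows that

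$$\sum_bf_b(x)\sqrt{v_b(x)}\lesssim\Big(\sum_IF_I(x)^2v_I(x)\Big)^{1/2}.$$

There are $B/h$ intervals of length $h$, so Lemma 3 gives $\mathbb E\operatorname{avg}\sum_IF_I^2v_I/\omega\lesssim B^2$. Apply Cauchy–Schwarz and Lemma 1. ∎

Let $c_b$ be the row-mean vector at the start of block $b$. Say that $x$ *fails in $b$* if $|\tilde c_b(x)-c_b(x)|>r_{j-1}/2$.

**Lemma 5.** Over one epoch, $r_j\sum_b\mathbb E\operatorname{avg}_xf_b(x)\,\mathbb I\{x\text{ fails in }b\}\lesssim B\varepsilon$. Also, w.h.p. the top score is within $r_m$ of $c^t$ after its first block.

*Proof.* Given $\hat G_b$, the bias of (2) is $\lesssim4^j\varepsilon$, with a constant independent of $A$. It is therefore at most $r_{j-1}/4$. The variance is $\lesssim(v_b(x)+\nu_j^2)/P_j$, and $P_j\ge4^j\varepsilon^2\tau=\nu_j^2/\varepsilon^2$. Markov's inequality gives

$$r_j\Pr(x\text{ fails}\mid\hat G_b)\lesssim\varepsilon\big(1+\sqrt{v_b(x)}/\nu_j\big).$$

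Lemma 4 proves the first claim. For the top score, Bernstein's inequality bounds the deviation by $\lesssim P_m^{-1/2}\le1/(\nu\sqrt\tau)\le\nu^3/\varepsilon^2\le8^m\varepsilon$. Bias and drift are $\lesssim4^m\varepsilon$. ∎

### A.5 Proof of the upper bound

Ignore the first $5n_m$ cycles, whose cost is $\lesssim\varepsilon K\tau^{3/2}\le\varepsilon T$.

Fix a later round, with row means $c$, and a level $j$. Its score was computed from a level-$(j+1)$ block $b_{j+1}$. The score of that block was computed from a block $b_{j+2}$, and so on up to $b_m$. Block $b_l$ began at most $3n_l$ cycles ago. For large $A$, the row means have since moved by at most $r_{l-1}/2$. For $l>j$, let $\hat c_l$ denote the score during $b_l$. Assume that the top score is accurate, as it is w.h.p.

Let $\Phi_l$ be the event that two positions in the candidate list hold problems $y_1,y_2$ such that:

- $y_1$ fails in $b_l$;
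- $|\hat c_l(y_1)-\hat c_l(y_2)|\le10r_l$;
- every candidate has score $\hat c_l$ at most $\hat c_l(y_1)+10r_l$.

A union bound over positions gives

$$\Pr(\Phi_l\mid\text{past})\le k^2\operatorname{avg}_xf_{b_l}(x)\,\mathbb I\{x\text{ fails in }b_l\}. \tag{4}$$

**Lemma 6.** Let $z$ be the best candidate. Every candidate $x$ whose score $\hat c_j$ is within $11r_j$ of the largest candidate score satisfies

$$c(z)-c(x)\le44r_j+8\sum_{l>j}r_l\,\mathbb I\{\Phi_l\}.$$

*Proof.* Let $w(y)=r_l$ for the largest $l>j$ such that $y$ fails in $b_l$, and let $w(y)=r_j$ if there is none. Clipping to an interval containing $c(y)$ cannot increase the error. By downward induction, $|\hat c_l(y)-c(y)|\le r_l$ whenever $w(y)\le r_l$. At lower levels, the clipping radii form a geometric series, so the error is at most $3w(y)$.

Hence $c(z)-c(x)\le3w(z)+3w(x)+11r_j$. Suppose this gap exceeds $44r_j$. Then it is at most $8\max\{w(x),w(z)\}$, and this maximum exceeds $r_j$.

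Call a candidate $y$ a *contender* if $c(z)-c(y)\le8\max\{w(y),w(z)\}$. Both $x$ and $z$ are contenders. Let $y_1$ be a contender with the largest $w$, equal to $r_l$, and let $y_2$ be another contender. Then $l>j$ and $y_1$ fails in $b_l$. All contenders have values in $[c(z)-8r_l,c(z)]$, so the scores of $y_1,y_2$ differ by at most $10r_l$.

A candidate with $w(y)\le r_l$ has $\hat c_l(y)\le c(z)+r_l$. A candidate with $w(y)>r_l$ is not a contender, so $\hat c_l(y)\le c(y)+3w(y)<c(z)$. Finally, $c(z)+r_l\le\hat c_l(y_1)+10r_l$. Thus $\Phi_l$ occurs, and the gap of $x$ is at most $8r_l$. ∎

Lemma 6 applies to greedy rounds with $j=0$, and to both problems in a level-$j$ tie query. Its first term costs at most $44q_jr_j=44A\varepsilon$ per round in expectation.

Each level-$l$ block serves as $b_l$ in $\lesssim n_l$ rounds. By (4) and Lemma 5, the second term costs $\lesssim\varepsilon T$ in total.

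All other data collection has probability at most $2\varepsilon$ per round and costs at most 2. Hence $\mathrm{Reg}\lesssim\varepsilon T$. ∎

## B Lower bounds

Constants here depend only on $k$, and $o(\cdot)$ refers to $K\to\infty$. We hide a sign for each of half the problems behind a slowly changing mask that imitates noise.

### B.1 Construction

Divide time into independent *periods* of $N$ rounds. Each period has a symmetric random mask $U$, specified off the diagonal as follows.

| Case | $U(x,y)$ | $N$ | $\sigma_0$ |
|---|---|---|---|
| (a) $\sigma\ge\tau^{-1/3}$ | $0$ | $\lfloor K\tau\rfloor$ | $\sigma$ |
| (b) $\sigma<\tau^{-1/3}$ | $\langle\zeta_x,\zeta_y\rangle/\log^2K$ | $\lfloor K\tau^{2/3}\rfloor$ | $1/(4\sqrt d\log^2K)$ |
| (c) Theorem 2 | independent $N(0,1)/\log^2K$ | $\lfloor K\tau\rfloor$ | $1/(2\log^2K)$ |

In (b), $d=\lceil C_1\tau^{2/3}\rceil$ for a large constant $C_1$, and the $\zeta_x\sim N(0,\mathrm{Id}_d/d)$ are independent. For a small constant $c_0$, put

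$$\delta=c_0(\sigma_0^2/\tau)^{1/4},\qquad L=4\lceil\delta K\tau\rceil.$$

In all cases, $L\le8\delta K\tau$, $L\le N/8$, $N\le T$ and $1/K=o(\delta)$.

Split each period into blocks of $L$ rounds. The *tent* on an interval rises linearly from zero to one and returns to zero. Let $\chi_t$ be the tent on the period. Let $\delta_t$ be $\delta$ times the tent on the block, and zero in leftover rounds.

Call $\lceil K/2\rceil$ problems *sources* and the rest *targets*. In each block, give each source a fresh uniform sign $\alpha_x$. Set

$$a_x^t=\tfrac12(1,\delta_t\alpha_x)\ \text{ for sources},\qquad a_x^t=(0,\tfrac14)\ \text{ for targets},$$

$$G^t(x,x)=1,\qquad G^t(x,y)=\langle a_x^t,a_y^t\rangle+\chi_tU(x,y)\quad(x\ne y).$$

**Admissibility.** The term $\langle a_x^t,a_y^t\rangle$ moves by at most $1/(2K\tau)$ per round. In (b), subexponential tail bounds show that, with probability at least $1-1/K$, for all $x\ne y$,

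$$\|\zeta_x\|^2\le C\log K,\quad |\langle\zeta_x,\zeta_y\rangle|\le\frac{C\log K}{\sqrt d},\quad \Big|\Big\langle\zeta_x,\sum_{y\ne x}\zeta_y\Big\rangle\Big|\le C\log K\sqrt{K/d}.$$

Then $G^t$ is a Gram matrix plus a nonnegative diagonal. The mask moves by $o(1/(K\tau))$ per round and changes each row mean by $o(\delta)$. In (c), Gaussian tails give the same two bounds and keep entries in $[-1,1]$.

On the exceptional event, the adversary uses $U=0$. The resulting sequence always obeys the drift bound $V/T=1/(K\tau)$.

**Costs.** A source has value $\frac18+\delta_t\alpha_x/16+O(\delta^2)+o(\delta)$. A target has value $\frac1{32}+O(\delta)$. Call a batch *mixed* if it contains both kinds. Give targets the sign $-1$, and let

$$\Delta_t=\max_{x\in S_t}\alpha_x-\operatorname{avg}_i\alpha_{x_i}\in[0,2].$$

The regret in round $t$ is at least a constant times

$$\mathbb I\{\text{mixed}\}+\delta\Delta_t\,\mathbb I\{\delta_t\ge\delta/2\}. \tag{5}$$

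We estimate (5) in the experiment where the current mask is never replaced. This changes its expectation by $O(1/K)=o(\delta)$.

### B.2 Information bound

Fix a block on which $\chi_t\ge1/2$, and let $N_{\rm mix}$ count its mixed batches. Let $\mu_x^t$ be the posterior mean of $\alpha_x$ before round $t$.

**Lemma 7.** For large $C_1$ and $K$, and every $t$ in the block,

$$\frac1K\sum_{x\text{ source}}\mathbb E|\mu_x^t|\le\frac1{40k}+C\Big(\frac{\delta^2\,\mathbb EN_{\rm mix}+\delta^4L}{K\sigma_0^2}\Big)^{1/2}.$$

*Proof.* Fix a source $x$. Revealing more information can only increase $\mathbb E|\mu_x^t|$. Reveal earlier periods, all candidate sets, the curator's random seed, and every sign except the current $\alpha_x$. We show that, outside a bad event, $\alpha_x$ is seen only through fresh Gaussian noise of variance at least $\sigma_0^2$. This is immediate in (a).

In the other cases, list the *partners* of $x$, meaning the other members of its candidate sets over the period. The list has expected length at most $k^2N/K$. It contains a repetition with probability $O(N^2/K^3)=o(1)$. Absent repetitions, the claim holds in (c) after revealing the mask entries that do not involve $x$.

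In (b), reveal every $\zeta_y$ with $y\ne x$. By Markov's inequality, there are at most $d/16$ partners except with probability $16k^2/C_1$. A matrix with at most $d/16$ independent $N(0,\mathrm{Id}_d/d)$ columns has least singular value at least $1/2$, except with probability $e^{-d/32}$ (Davidson and Szarek, 2001).

On these events, the Gaussian vector $(\langle\zeta_x,\zeta_y\rangle)_{y\text{ partner}}$ has covariance at least $\mathrm{Id}/(4d)$. Write it as a vector of i.i.d. $N(0,1/(4d))$ coordinates plus an independent Gaussian vector, and reveal the latter. Each partner occurs once, so the claim follows. The total bad probability is at most $1/(40k)$.

In (b) and (c), also reveal all entries of $G^t$ within each played batch. Flipping $\alpha_x$ changes source–target entries by $O(\delta)$ and source–source entries by $O(\delta^2)$. In every case, a round therefore contributes the following to the KL divergence between the two signs:

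- at most $C\delta^2/\sigma_0^2$ if $x$ is in a mixed batch;
- at most $C\delta^4/\sigma_0^2$ if $x$ is in an unmixed batch;
- zero otherwise.

The expected absolute posterior mean of a uniform sign equals the total variation distance between the two conditional laws. Apply Pinsker's inequality, averaging the two directions of KL so that rounds are counted under the prior. Summing over $x$ and applying Jensen's inequality proves the lemma. ∎

### B.3 Proof of the lower bounds

If $\mathbb EN_{\rm mix}\ge\delta L$, then (5) has expected sum at least $\delta L$ over the block. Otherwise, the square-root term in Lemma 7 is at most $C(\delta^4\tau/\sigma_0^2)^{1/2}=Cc_0^2$.

With probability at least $1/5$, the set $S_t$ contains two sources. Given such a set, its largest sign has expectation at least $1/2$. Given the history and $S_t$, the expected average sign in the batch is at most the sum of $|\mu_x^t|$ over sources in $S_t$. Since $S_t$ is independent of the history and the signs, and $\Delta_t\ge0$,

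$$\mathbb E\Delta_t\ge\frac1{10}-\frac kK\sum_{x\text{ source}}\mathbb E|\mu_x^t|\ge\frac1{20}$$

for small $c_0$.

In both cases the block costs at least $c\delta L$. Such blocks cover a constant fraction of the horizon, so every curator has expected regret at least $c\delta T$.

In (a), $\delta=c_0\varepsilon$. In (b), $\delta\ge c\tau^{-5/12}/\log K=c\varepsilon/\log K$. This completes Theorem 1. In (c), $\delta\ge c\tau^{-1/4}/\log K$, which proves Theorem 2. ∎
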